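\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CL}{\mathcal{L}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\der}{\mathit{der}}
\newcommand{\ar}[1]{\xrightarrow{#1}}

\begin{document}
\title{Logical, Metric, and Algorithmic Bounds\\ on the Arity of Probabilistic Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng and Du characterised probabilistic bisimilarity by adding a
probabilistic choice modality $\bigoplus_{i\in I}p_i\cdot\phi_i$ to
the Hennessy-Milner logic and to the modal mu-calculus. Their
formulae spend one summand on every state in the support of a
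distribution. We determine how many summands are needed when each
state has at most $b$ transitions per action, supports being finite
but of unbounded size. For adequacy the exact number is
$\lceil(\sqrt{8b+1}-1)/2\rceil$, plus one if $b\in\{1,3\}$. For
characteristic formulae of finitary systems, with disjunctions
allowed under boxes, it is the same except that $b=3$ is no
exception. To express every formula of the extended Hennessy-Milner
logic, exactly $b+1$ summands are needed. To characterise similarity
without negation, exactly $2^b$ are needed.

We also ask for a formula that separates one distribution from $b$
others and retains a fraction $\epsilon$ of each Kantorovich
distance, taken over the $0/1$ metric of bisimilarity. Up to a factor
polynomial in $b$, the worst-case number of summands is
$2^{c(\epsilon)b}$, where $c(\epsilon)$ is the capacity of the binary
symmetric channel with error probability $(1-\epsilon)/2$. Finally,
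when branching is unbounded, it is NP-complete for every fixed
$k\geq2$ to decide whether $k$ summands suffice to distinguish two
given states.
\end{abstract}

\section{Introduction}
A modal characterisation of bisimilarity tells us which observations
suffice to tell two processes apart. For ordinary transition systems,
and for probabilistic systems without nondeterminism, modalities with
a single argument are enough \cite{LS91,DEP98}. When probability and
nondeterminism occur together, a formula may have to test several
probabilities of the \emph{same} transition.

Deng and Du \cite{DD11} do this with a probabilistic choice modality.
A state satisfies $\dia{a}\bigoplus_{i\in I}p_i\cdot\phi_i$ if one of
its $a$-transitions can be divided into parts of masses $p_i$, with
$\phi_i$ true throughout the $i$-th part. They prove that the
Hennessy-Milner logic with this modality is \emph{adequate}, meaning
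that it distinguishes all non-bisimilar states. They also prove that
the corresponding mu-calculus is \emph{expressive}, meaning that every
state of a finitary system has a characteristic formula. In both
proofs $I$ is the whole support of a distribution.

We call $|I|$ the \emph{arity} of the choice, and ask how far it can be
reduced. It turns out that the amount of nondeterminism alone bounds
the arity, however large the supports are. Call a system
\emph{$b$-branching} if every state has at most $b$ transitions for
each action, and put
\[\kappa(b)=\min\Big\{k: \tbinom{k+1}{2}\geq b\Big\}
 =\Big\lceil\tfrac{\sqrt{8b+1}-1}{2}\Big\rceil .\]
Our results follow the three perspectives of \cite{DD11}.
\begin{enumerate}
\item On the logical side we find the least arity with which each of
four tasks can be performed on all $b$-branching systems.
\begin{center}
\begin{tabular}{lll}
Task & Least arity & \\ \hline
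adequacy for bisimilarity & $\kappa(b)$, plus $1$ if $b\in\{1,3\}$
 & Theorem~\ref{t:adequate}\\
characteristic formulae of finitary systems & $\kappa(b)$, plus $1$ if $b=1$
 & Theorem~\ref{t:expressive}\\
expressing every Hennessy-Milner formula & $b+1$
 & Theorem~\ref{t:collapse}\\
characterising similarity without negation & $2^b$
 & Theorem~\ref{t:positive}
\end{tabular}
\end{center}
In the second line we allow disjunctions under boxes, as the
characteristic equations of \cite{DD11} do. For example, when $b=10$
the four numbers are $4$, $4$, $11$ and $1024$.

\item On the metric side we ask that the separation of one
distribution from $b$ others survive perturbations of the
probabilities. Distances are measured by the Kantorovich lifting of
the $0/1$ metric of bisimilarity. To retain a fraction $\epsilon$ of
each distance, the arity needed in the worst case lies between
$2^{c(\epsilon)b}$ and $18b^6\,2^{c(\epsilon)b}$
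(Theorem~\ref{t:metric}). Here $c(\epsilon)=1-h((1-\epsilon)/2)$ and
$h$ is the binary entropy function. So every fixed margin
$\epsilon>0$ raises the arity from about $\sqrt{2b}$ to an exponential
in $b$.

\item On the algorithmic side, bisimilarity is decidable in polynomial
time \cite{BEM00}, but its bounded-arity versions are hard. On systems
of unbounded branching, distinguishability with arity $k$ is
NP-complete for every fixed $k\geq 2$. The least arity that
distinguishes two given states is at least as hard to approximate as
the chromatic number (Theorem~\ref{t:algo}).
\end{enumerate}
All our lower bounds use finite acyclic systems with a single action.

\paragraph{Related work}
For systems without nondeterminism, one probability threshold under
each diamond suffices, even with few Boolean connectives
\cite{LS91,DEP98,BM16}. For nondeterministic systems, Parma and Segala
\cite{PS07} and D'Argenio, S\'anchez Terraf and Wolovick \cite{DSW12}
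allow any finite number of thresholds under a diamond, and
\cite{DSW12} contains an example in which one is not enough. The
coarser equivalences obtained by testing one set of states at a time
have been studied by Bernardo, De Nicola and Loreti \cite{BDL15} and by
Song et al.\ \cite{SZGN13}; hardness of deciding an equivalence of
this kind also goes back to the latter work. Castiglioni, Gebler and
Tini use the logic of \cite{DD11} to characterise similarity
\cite{CGT18} and the bisimilarity metric \cite{CGT16}, again with
unbounded arity. The usual argument, which picks one threshold for
each competing transition, yields $2^b$ summands. We know of no earlier
determination of the arity as a function of $b$ for any of the four
tasks.

Several of our tools are classical. The counting in
Lemma~\ref{l:merge} is that used to show that a graph of chromatic
number $r$ has at least $\binom r2$ edges, and that a finite set is
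determined by sufficiently many projections \cite{Hep56}. Our example
for $b=3$ is the hexagonal switching configuration of discrete
tomography. Theorem~\ref{t:collapse} uses the fact that basic solutions
of a transportation problem are forests; see \cite{Pos09} for the
associated geometry.

The loss of statistical distance under quantisation is studied in
hypothesis testing, for instance by Pensia, Jog and Loh \cite{PJL22}.
The case $b=1$ of our metric problem is solved by Scheff\'e's test. Our
proof for general $b$ combines the rate-distortion converse
\cite{CT06}, random codes as used in channel simulation \cite{BSST02},
and rounding at a vertex of a linear program as in \cite{LST90}.

\paragraph{Outline of the paper}
Section~\ref{s:choice} fixes the logics and gives two basic lemmas.
Section~\ref{s:logic} treats adequacy and characteristic formulae, and
Section~\ref{s:translate} treats translations into bounded arity.
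Sections~\ref{s:metric} and~\ref{s:algo} contain the metric and
algorithmic results. Section~\ref{s:conclude} concludes.

\section{Probabilistic choice}\label{s:choice}
We fix a finite nonempty set of actions. All distributions have finite
support, and $b,k$ are positive integers. For a real vector $v$ and a
set $U$ of coordinates we write $v(U)=\sum_{x\in U}v(x)$. If $\pi$ is a
partition of the coordinates, then $\pi v$ is the vector
$(v(B))_{B\in\pi}$, and $\pi\CX=\{\pi v\mid v\in\CX\}$. The unit vector
at $x$, which is also the point distribution on $x$, is $e_x$.

\begin{definition}
A \emph{probabilistic labelled transition system} (pLTS) has a set $S$
of states and transitions $s\ar a\Delta$, where $a$ is an action and
$\Delta$ a distribution over $S$. Let
$\der(s,a)=\{\Delta\mid s\ar a\Delta\}$. The pLTS is
\emph{$b$-branching} if $|\der(s,a)|\leq b$ for all $s$ and $a$. It is
\emph{finitary} if it has finitely many states and transitions.
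\end{definition}

For a relation $R$ on $S$, we write $\Delta\mathrel{R^\dagger}\Theta$
if some distribution on $R$ has marginals $\Delta$ and $\Theta$. The
relation is a \emph{simulation} if, whenever $s\mathrel R t$ and
$s\ar a\Delta$, there is a transition $t\ar a\Theta$ with
$\Delta\mathrel{R^\dagger}\Theta$. It is a \emph{bisimulation} if
$R^{-1}$ is a simulation as well. The largest simulation is
$\precsim$, and the largest bisimulation is $\sim$.

We use two facts from \cite[Sections 2 and 4]{DD11}. First, if $R$ is
an equivalence, then $\Delta\mathrel{R^\dagger}\Theta$ holds exactly
when $\Delta$ and $\Theta$ give the same mass to every class. Second,
let $\sim_0$ be $S\times S$, and let $s\sim_{n+1}t$ mean that, for each
$a$, the sets $\der(s,a)$ and $\der(t,a)$ induce the same set of
distributions on $\sim_n$-classes. Then $\bigcap_n{\sim_n}={\sim}$ on
finitary pLTSs.

\begin{definition}
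The logic $\CL$ is given by
\[\phi::=\top\mid\phi\wedge\phi\mid\neg\phi\mid\dia a\psi,
\qquad \psi::=\bigoplus_{i\in I}p_i\cdot\phi_i,\]
where $I$ is finite, all $p_i>0$ and $\sum_ip_i=1$. We have
$s\models\dia a\psi$ if some $\Delta\in\der(s,a)$ satisfies $\psi$. We
have $\Delta\models\psi$ if $\Delta=\sum_ip_i\Delta_i$ for
distributions $\Delta_i$ such that $\phi_i$ holds throughout the
support of $\Delta_i$.

The logic $\CL_+$ has $\bot$ and $\vee$ in place of negation. The logic
$\CL_\mu$ extends $\CL_+$ with variables, least and greatest fixed
points, and boxes $[a](\psi_1\vee\dots\vee\psi_r)$, where $r\geq0$.
Such a box holds at $s$ if every member of $\der(s,a)$ satisfies some
$\psi_j$. The fragments $\CL^k$, $\CL_+^k$ and $\CL_\mu^k$ consist of
the formulae in which every $\bigoplus$ has at most $k$ summands.
\end{definition}

The adequacy theorem of \cite[Section 5.1]{DD11} says that, in a
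finitely branching pLTS, two states are bisimilar if and only if they
satisfy the same formulae of $\CL$.

Given $\psi=\bigoplus_{i\in I}p_i\cdot\phi_i$, let $U_i$ be the set of
states satisfying $\phi_i$, and let $U_J=\bigcup_{i\in J}U_i$. The two
lemmas of this section hold for arbitrary sets $U_i$.

\begin{lemma}\label{l:hall}
The following are equivalent.
\begin{enumerate}
\item $\Delta\models\psi$.
\item There is a \emph{weight function}: a non-negative matrix $w$ on
$I\times S$ with row sums $p_i$ and column sums $\Delta(x)$, whose
$i$-th row is supported in $U_i$.
\item $\Delta(U_J)\geq p(J)$ for all $J\subseteq I$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first two statements, take $w(i,x)=p_i\Delta_i(x)$. The
equivalence of the last two is the weighted form of Hall's theorem,
that is, the max-flow min-cut theorem for a bipartite network.
\end{proof}

We say that $\Delta$ \emph{violates} $J$ if $\Delta(U_J)<p(J)$. For a
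partition $\pi$ of $I$, we merge summands by setting
\[\psi/\pi=\bigoplus_{B\in\pi}p(B)\cdot\bigvee_{i\in B}\phi_i .\]
By Lemma~\ref{l:hall}, a distribution satisfies $\psi/\pi$ exactly when
it violates no union of blocks of $\pi$. In particular $\psi$ implies
$\psi/\pi$.

Most of our examples have the following form. There are $N$ \emph{base
states} $0,\dots,N-1$, with transitions $x+1\ar a e_x$. They are
distinguished by the lengths of their paths, so every set of base
states is definable, among the base states, in $\CL^1$. For a finite
set $\CX$ of distributions over the base states we add a new state
$s_\CX$ with $\der(s_\CX,a)=\CX$. This does not affect which formulae
hold at base states, and $s_\CX\sim s_\CY$ only if $\CX=\CY$.

We say that $\CX$ \emph{meets} $\psi$ if some member of $\CX$ satisfies
$\psi$. Every formula of $\CL$ is a Boolean combination of diamond
formulae. So $s_\CX$ and $s_\CY$ agree on it if $\CX$ and $\CY$ meet the
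same formulae $\psi$ among those under its outermost diamonds.

\begin{lemma}\label{l:perturb}
Let $\Delta$ be a distribution over the base states that satisfies
$\psi$, where $\psi$ has at most $k$ summands. Then the base states
have a partition $\pi$ into at most $k$ blocks such that $\psi$ is
satisfied by every distribution $\Theta$ over them with
\[\pi\Theta=\pi\Delta\qquad\mbox{and}\qquad
|\Theta(x)-\Delta(x)|\leq\Delta(x)/k\quad\mbox{for all }x.\]
\end{lemma}
\begin{proof}
Take a weight function $w$ for $\Delta$. For each $x$ choose a row
$i(x)$ with $w(i(x),x)\geq\Delta(x)/k$, and let $\pi$ group the states
by $i(x)$. Add $\Theta(x)-\Delta(x)$ to the entry $w(i(x),x)$, for every
$x$. The entries stay non-negative, zero entries stay zero, and the row
sums do not change. The result is a weight function for $\Theta$.
\end{proof}

\section{Logical characterisation with bounded arity}\label{s:logic}
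Put $\beta(1)=0$, $\beta(2)=2$, and $\beta(k)=\binom{k+1}2$ for
$k\geq3$.

\subsection{Merging classes}
Both upper bounds of this section come from merging classes of states
for as long as a difference remains visible.

\begin{lemma}\label{l:merge}
Let $k\geq2$, and consider distributions over a finite set $C$.
\begin{enumerate}
\item If $\Delta\notin\CY$ and $|\CY|<\binom{k+1}2$, then
$\pi\Delta\notin\pi\CY$ for some partition $\pi$ of $C$ into at most
$k$ blocks.
\item If $\CX\neq\CY$ and $|\CX|,|\CY|\leq\beta(k)$, then
$\pi\CX\neq\pi\CY$ for some partition $\pi$ of $C$ into at most $k$
blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Start with the partition into singletons, and merge two blocks for
as long as this can be done while keeping $\pi\Delta\notin\pi\CY$.
Suppose $r$ blocks remain. For each pair of blocks there is a
$\Theta\in\CY$ such that $\pi\Theta$ and $\pi\Delta$ become equal when
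the pair is merged. These two vectors differ in exactly those two
coordinates. Different pairs therefore give different $\Theta$, so
$\binom r2\leq|\CY|$ and $r\leq k$.

(2) For $k=2$ this follows from (1), so let $k\geq3$. Merge blocks for
as long as $\pi\CX\neq\pi\CY$ can be kept, and then replace $\CX,\CY$ by
their images. They are now different sets of distributions over $r$
points, and they become equal whenever two points are merged. Suppose
for a contradiction that $r\geq k+1\geq4$.

Call two distributions \emph{adjacent} if they differ in exactly two
coordinates. If $\Delta\in\CX\setminus\CY$, then for each pair
$\{u,v\}$ some $\Theta_{uv}\in\CY$ differs from $\Delta$ exactly at $u$
and $v$. Since $|\CY|\leq\binom{k+1}2$, these exhaust $\CY$ and
$|\CY|=\binom{k+1}2$. Thus every member of $\CX\setminus\CY$ is
adjacent to all of $\CY$. The same holds with $\CX$ and $\CY$
exchanged.

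By symmetry we may fix $\Delta\in\CX\setminus\CY$, with its
distributions $\Theta_{uv}$. Then $|\CX|\leq|\CY|$, so
$\CY\setminus\CX$ is nonempty too. Hence $|\CX|=|\CY|$, and so
$|\CX\setminus\CY|=|\CY\setminus\CX|$. There are two cases.
\begin{itemize}
\item Both differences are singletons, say
$\CY\setminus\CX=\{\Theta_{xy}\}$. Choose a pair $\{u,v\}$ disjoint from
$\{x,y\}$. Then $\Theta_{uv}\in\CX$, so it is adjacent to
$\Theta_{xy}$. But the two differ in four coordinates.

\item There is another $\Delta'\in\CX\setminus\CY$. The vector
$z=\Delta'-\Delta$ is nonzero at two points $x,y$ at least. Choose a
pair $\{u,v\}$ disjoint from $\{x,y\}$. Now $\Delta'$ is adjacent to
$\Theta_{uv}$ and differs from it at $x$ and $y$, so it agrees with it
elsewhere. Therefore $z$ has support $\{x,y,u,v\}$ and $z(u)=-z(v)$.
We can repeat this argument with any two of the four points in the role
of $x,y$. So $z$ has four nonzero entries, any two of which are
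opposite. This is impossible. \qedhere
\end{itemize}
\end{proof}

\subsection{An adequate fragment}
\begin{theorem}\label{t:adequate}
The logic $\CL^k$ is adequate for $\sim$ on all $b$-branching pLTSs if
and only if $b\leq\beta(k)$.
\end{theorem}
\begin{proof}
($\Leftarrow$) Write $s\equiv t$ if $s$ and $t$ satisfy the same
formulae of $\CL^k$. We know that ${\sim}\subseteq{\equiv}$, and we show
that $\equiv$ is a bisimulation. Let $s\equiv t$ and fix $a$. Let $C$
be the finite set of $\equiv$-classes that receive mass from some
member of $\der(s,a)\cup\der(t,a)$. Let $\CX$ and $\CY$ be the sets of
distributions over $C$ induced by $\der(s,a)$ and $\der(t,a)$. It
suffices to show $\CX=\CY$.

Otherwise Lemma~\ref{l:merge}(2) gives a partition $\pi$ of $C$ into at
most $k$ blocks and, by symmetry, some $\Delta\in\CX$ with
$\pi\Delta\notin\pi\CY$. Distinct classes are separated by $\CL^k$,
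which is closed under Boolean operations. So for every block $B$ there
is a $\phi_B\in\CL^k$ that is true on the classes in $B$ and false on
the other classes in $C$. Consider
\begin{equation}\label{e:partition}
\psi=\bigoplus_{B\in\pi,\ \Delta(B)>0}\Delta(B)\cdot\phi_B .
\end{equation}
A distribution over the classes in $C$ satisfies $\psi$ exactly when it
gives every block $B$ mass at least $\Delta(B)$, and hence exactly
$\Delta(B)$. So $\dia a\psi$ holds at $s$ and fails at $t$, a
contradiction.

($\Rightarrow$) For each $k$ we give sets $\CX\neq\CY$ of size at most
$\beta(k)+1$ that meet the same formulae with at most $k$ summands.
\begin{itemize}
\item For any $k$, let $\Delta$ be uniform on $N=k+1$ base states, and
put
\begin{equation}\label{e:clique}
\CY=\Big\{\Delta+\frac{e_u-e_v}{kN}\ \Big|\ u<v\Big\},
\qquad \CX=\CY\cup\{\Delta\}.
\end{equation}
Every partition into at most $k$ blocks has two states in one block. By
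Lemma~\ref{l:perturb}, if $\Delta\models\psi$ then $\CY$ meets $\psi$.
As $|\CX|=\binom{k+1}2+1$, this settles $k\geq3$.

\item For $k=2$, let $\CX$ consist of the three cyclic shifts of
$\frac1{15}(4,5,6)$, and $\CY$ of those of $\frac1{15}(6,5,4)$. Every
partition into at most two blocks has two coordinates in one block.
Swapping them turns a member of either set into a member of the other.
It changes each entry by at most $\frac2{15}$, which is at most half of
the entry. So Lemma~\ref{l:perturb} applies in both directions.

\item For $k=1$, take $\CX=\{(\frac12,\frac12)\}$ and
$\CY=\{(\frac13,\frac23)\}$. A formula with one summand depends only on
the support of a distribution. \qedhere
\end{itemize}
\end{proof}

\begin{remark}
The lower bound is not special to $\bigoplus$. In all three examples
$\pi\CX=\pi\CY$ for every partition into at most $k$ blocks. Consider
any modality with $r$ arguments whose truth at $s$ depends only on the
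set of distributions that $\der(s,a)$ induces on the $2^r$ truth
patterns of the arguments. A diamond with $r$ probability thresholds is
an example. No logic built from such modalities and Boolean connectives
is adequate on $b$-branching pLTSs when $b>\beta(2^r)$.
\end{remark}

\subsection{An expressive fragment}
A closed formula is \emph{characteristic} for a state $s$ if, in every
finitary pLTS, it holds at exactly the states bisimilar to $s$. States
of different pLTSs are compared in the disjoint union.

\begin{theorem}\label{t:expressive}
Every state of every finitary $b$-branching pLTS has a characteristic
formula in $\CL_\mu^k$ if and only if $k\geq2$ and
$b\leq\binom{k+1}2$. The condition is necessary even if the formula has
to be correct only within the given pLTS.
\end{theorem}
\begin{proof}
($\Leftarrow$) Take a variable $X_s$ for each state $s$, and let
$\psi_\Delta=\bigoplus_x\Delta(x)\cdot X_x$, where $x$ ranges over the
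support of $\Delta$. Consider the equations
\begin{equation}\label{e:system}
X_s=\bigwedge_{s\ar a\Delta}\ \bigwedge_\pi\dia a(\psi_\Delta/\pi)
\ \wedge\ \bigwedge_a\,[a]\bigvee_{\Delta\in\der(s,a)}\psi_\Delta ,
\end{equation}
where $\pi$ ranges over the partitions of the support of $\Delta$ into
at most $k$ blocks. These are the equations of \cite{DD11} with the
diamonds weakened.

By Lemma~\ref{l:hall}, $\psi_\Delta$ is equivalent to the conjunction
of the formulae $\psi_\Delta/\pi$ for which $\pi$ has at most two
blocks. Distributing the disjunction over these conjunctions turns each
box in (\ref{e:system}) into a conjunction of boxes of arity at most
$2$. So the system can be written in $\CL_\mu^k$. The elimination rules
of \cite{Mul98}, recalled in \cite[Section 5.2]{DD11}, express each
component of its greatest solution by a closed formula. They only
introduce greatest fixed points and substitute formulae for variables,
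so they preserve the arity.

It remains to identify the greatest solution $\rho$ in the disjoint
union of the given pLTS with any other finitary one. The assignment of
the $\sim$-class of $s$ to each $X_s$ is a post-fixed point, since under
it $\Delta\sim^\dagger\Theta$ implies $\Theta\models\psi_\Delta$. So
$\rho(X_s)$ contains that class.

For the converse we show by induction on $n$ that $t\in\rho(X_s)$
implies $s\sim_nt$, for all $s$ and $t$. The case $n=0$ is trivial.
Assume the claim for $n$, let $t\in\rho(X_s)$, and fix $a$. Write
$\bar\Delta$ for the distribution that $\Delta$ induces on
$\sim_n$-classes, and let $\CX$ and $\CY$ be the images of $\der(s,a)$
and $\der(t,a)$. The box in (\ref{e:system}) and the induction
hypothesis give $\CY\subseteq\CX$.

Now let $\Delta\in\der(s,a)$. Since $b-1<\binom{k+1}2$,
Lemma~\ref{l:merge}(1) gives a partition $\sigma$ of the classes into
at most $k$ blocks that separates $\bar\Delta$ from all other members
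of $\CX$. It induces a partition $\pi$ of the support of $\Delta$. Some
$\Theta\in\der(t,a)$ satisfies $\psi_\Delta/\pi$, and the induction
hypothesis gives $\sigma\bar\Theta=\sigma\bar\Delta$. As
$\bar\Theta\in\CX$, this forces $\bar\Theta=\bar\Delta$. So $\CX=\CY$
for every $a$, that is, $s\sim_{n+1}t$.

($\Rightarrow$) If $b>\binom{k+1}2$, take $\CX$ and $\CY$ from
(\ref{e:clique}). Call a set $V$ of states \emph{good} if $s_\CX\in V$
implies $s_\CY\in V$. In every environment, a diamond of arity at most
$k$ denotes a good set by Lemma~\ref{l:perturb}. A box does so because
$\CY\subseteq\CX$. Good sets include $\emptyset$ and $S$ and are closed
under union and intersection. Fixed points are reached by finitely many
iterations from $\emptyset$ or $S$. By structural induction, every
formula of $\CL_\mu^k$ denotes a good set whenever its free variables
do. So every closed formula true at $s_\CX$ is true at $s_\CY$, although
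$s_\CX\not\sim s_\CY$.

If $k=1$, the same induction applies to the last example in the proof
of Theorem~\ref{t:adequate}.
\end{proof}

\begin{remark}
The grammar printed in \cite{DD11} has a single $\psi$ under each box,
although the characteristic equations there use disjunctions. The
disjunctions cannot be dropped at any arity. Let $\CX=\{e_0,e_1\}$ and
$\CY=\CX\cup\{\frac12e_0+\frac12e_1\}$. Diamonds denote good sets since
$\CX\subseteq\CY$. Boxes $[a]\psi$ denote good sets since the models of
$\psi$ form a convex set. So, without disjunctions under boxes, $s_\CX$
has no characteristic formula.
\end{remark}

\section{Translating formulae into bounded arity}\label{s:translate}
A distinguishing formula may depend on the states to be distinguished.
We now ask for more: a given formula is to be replaced by one of small
arity that is equivalent to it on all $b$-branching pLTSs.

\begin{lemma}\label{l:helly}
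Let $\psi=\bigoplus_{i\in I}p_i\cdot\phi_i$. Suppose that, for any $b$
or fewer distributions failing $\psi$, there is a partition of $I$ into
at most $k$ blocks such that each of the distributions violates some
union of blocks. Then, on $b$-branching pLTSs, $\dia a\psi$ is
equivalent to $\bigwedge_\pi\dia a(\psi/\pi)$, where $\pi$ ranges over
the partitions of $I$ into at most $k$ blocks.
\end{lemma}
\begin{proof}
The formula $\psi$ implies each $\psi/\pi$. If $s\not\models\dia a\psi$,
then the hypothesis applied to $\der(s,a)$ gives a partition $\pi$ with
$s\not\models\dia a(\psi/\pi)$.
\end{proof}

Arbitrary sets $J_1,\dots,J_b$ can cut $I$ into $2^b$ pieces. With
negation available, we can arrange that the violated sets come from
edges of one tree, and then they cut $I$ into at most $b+1$ pieces.

\subsection{With negation}
\begin{theorem}\label{t:collapse}
Every formula of $\CL$ is equivalent on $b$-branching pLTSs to a
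formula of $\CL^k$ if and only if $k\geq b+1$.
\end{theorem}
\begin{proof}
($\Leftarrow$) By structural induction it suffices to translate
$\dia a\psi$, where $\psi=\bigoplus_{i\in I}p_i\cdot\phi_i$ and every
$\phi_i$ is in $\CL^{b+1}$. For each \emph{type} $T\subseteq I$ let
$\alpha_T=\bigwedge_{i\in T}\phi_i\wedge\bigwedge_{i\notin T}\neg\phi_i$,
and let $\Theta_T$ be the mass that a distribution $\Theta$ gives to the
states satisfying $\alpha_T$. Form the bipartite graph on indices and
types with an edge $(i,T)$ whenever $i\in T$. For a set $F$ of its edges
put
\[\psi_F=\bigoplus_{i\in I}p_i\cdot\bigvee_{(i,T)\in F}\alpha_T .\]
Then $\Theta\models\psi_F$ exactly when the edges in $F$ can be given
non-negative weights with total $p_i$ at each index $i$ and total
$\Theta_T$ at each type $T$. When $F$ contains all edges, $\psi_F$ is
equivalent to $\psi$.

If the edges of positive weight contain a cycle, we can alternately add
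and subtract the same amount around it until some weight vanishes. So
$\Theta\models\psi$ if and only if $\Theta\models\psi_F$ for some forest
$F$, and $\dia a\psi$ is equivalent to the disjunction of the formulae
$\dia a\psi_F$ over all forests. It remains to verify the hypothesis of
Lemma~\ref{l:helly} for each $\psi_F$, with $k=b+1$.

Fix a forest $F$, counting isolated vertices as components. Extend it to
a tree $\hat F$ by joining a new root to one vertex of each component.
Deleting an edge of $\hat F$ leaves two vertex sets, which we call its
\emph{sides}. We claim that every $\Theta\not\models\psi_F$ violates
$W\cap I$ for some side $W$ of some edge of $\hat F$.

Define the \emph{excess} of a vertex set $W$ by
\[f(W)=\sum_{T\in W}\Theta_T-\sum_{i\in W}p_i .\]
The whole tree has excess $0$. Call $W$ \emph{closed} if it contains
all $F$-neighbours of its indices. If $W$ is closed and $f(W)<0$, then
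$\Theta$ violates $W\cap I$ as a set of summands of $\psi_F$. There are
two cases.
\begin{itemize}
\item Some component of $F$ has nonzero excess. Then some component has
negative excess. It is closed, and it is a side of its edge to the
root.

\item All components have excess $0$. For $(i,T)\in F$ let $W_{iT}$ be
the side containing $T$. It is closed. Give the edge the weight
$f(W_{iT})$. Deleting a vertex of $F$ from $\hat F$ leaves one branch for
each incident edge of $F$, and possibly a branch of excess $0$ attached
through the edge to the root. The branch along $(i,T)$ has excess
$f(W_{iT})$ when seen from $i$, and $-f(W_{iT})$ when seen from $T$.
Since the total excess is $0$, the weights sum to $p_i$ at $i$ and to
$\Theta_T$ at $T$. As $\Theta\not\models\psi_F$, some weight $f(W_{iT})$
is negative.
\end{itemize}
This proves the claim. Given at most $b$ distributions failing $\psi_F$,
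delete one such edge for each. At most $b+1$ subtrees remain, and every
chosen side is a union of them. They induce the required partition of
$I$.

($\Rightarrow$) Let $\Delta$ be uniform on the base states $0,\dots,b$,
and let $\chi_j$ define $j$ among them. We show that
\[\phi^*=\dia a\Big(\tfrac1{b+1}\cdot\top\ \oplus\
 \bigoplus_{j=1}^b\tfrac1{b+1}\cdot\chi_j\Big)\]
has no equivalent in $\CL^b$. We specify vectors of sum $0$ by their
coordinates $1,\dots,b$; coordinate $0$ is then determined. Let
$v=(0,2,\dots,2)$, and obtain $y_j$ from $v$ by changing coordinate $j$
to $-1$. For small $\eta>0$ put
\[\CX=\{\Delta+\eta z\mid z\in\{v,y_2,\dots,y_b\}\},\qquad
  \CY=\{\Delta+\eta z\mid z\in\{y_1,y_2,\dots,y_b\}\}.\]
Then $\phi^*$ holds at $s_\CX$ and fails at $s_\CY$. For every set $U$ of
base states we have:
\begin{enumerate}
\item[(a)] If $v(U)<0$ then $y_1(U)<0$. Indeed, $U$ contains $0$ and
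omits some $j\geq2$, so $y_1(U)\leq-2+1$.
\item[(b)] If $v(U)\geq0>y_j(U)$ then $j\in U\subseteq\{1,j\}$. Indeed,
if $0\in U$ then $U$ omits at most the state $1$, which gives
$y_j(U)\geq0$. So $0\notin U$, and $U$ must contain the entry $-1$ of
$y_j$ and no entry $2$.
\end{enumerate}

Let $\phi\in\CL^b$. Only finitely many formulae $\psi$ occur under its
outermost diamonds. We restrict their sets $U_J$ to the base states, so
that they do not depend on $\eta$. Choose $\eta$ so small that every
nonzero number $\Delta(U_J)-p(J)$ keeps its sign when $\Delta$ is
replaced by a member of $\CX\cup\CY$. We show that $\CX$ meets each such
$\psi$ if and only if $\CY$ does.

If $\Delta\not\models\psi$, then neither set meets $\psi$. Otherwise call
$U$ \emph{tight} if $U=U_J$ for some $J$ with $\Delta(U_J)=p(J)$. A member
$\Delta+\eta z$ of $\CX\cup\CY$ satisfies $\psi$ exactly when $z(U)\geq0$
for all tight $U$. By (a), if $\CY$ meets $\psi$ then so does $\CX$.

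Suppose that $\CX$ meets $\psi$ and $\CY$ does not. Then
$\Delta+\eta v\models\psi$. By (b), the set $\{1\}$ is tight, and for each
$j\geq2$ so is $\{j\}$ or $\{1,j\}$. Hence any two base states are
separated by a tight set. Take a weight function for $\Delta$. If
$\Delta(U_J)=p(J)$, then the rows in $J$ use up all the mass of $U_J$. So
every row is supported either inside $U_J$ or outside it. It follows that
each row is supported on a single state. There are $b+1$ states and at
most $b$ rows, a contradiction.

Thus $s_\CX$ and $s_\CY$ agree on $\phi$, and $\phi$ is not equivalent to
$\phi^*$.
\end{proof}

\subsection{Without negation}
\begin{theorem}\label{t:positive}
The following are equivalent.
\begin{enumerate}
\item $k\geq2^b$.
\item Every formula of $\CL_+$ is equivalent on $b$-branching pLTSs to a
formula of $\CL_+^k$.
\item In every $b$-branching pLTS, $s\precsim t$ if and only if every
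formula of $\CL_+^k$ true at $s$ is true at $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1 $\Rightarrow$ 2) Any $b$ subsets of $I$ are unions of blocks of one
partition with at most $2^b$ blocks. Apply Lemma~\ref{l:helly}
inductively.

(2 $\Rightarrow$ 3) It suffices to know that $\CL_+$ characterises
$\precsim$ (cf.\ \cite{CGT18}), and we recall why. Simulations preserve
$\CL_+$ by structural induction, because $\Delta\precsim^\dagger\Theta$
implies $\Theta(U)\geq\Delta(U)$ for every upward closed $U$. Conversely,
write $s\mathrel Rt$ if $t$ satisfies all formulae of $\CL_+$ true at
$s$. Let $s\mathrel Rt$ and $s\ar a\Delta$. For each $x$ in the support
of $\Delta$, choose $\phi_x$ true at $x$ and false at those of the
finitely many $a$-successor states $y$ of $t$ for which $x\mathrel Ry$
fails. Some $\Theta\in\der(t,a)$ satisfies
$\bigoplus_x\Delta(x)\cdot\phi_x$, and its weight function shows
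$\Delta\mathrel{R^\dagger}\Theta$.

(3 $\Rightarrow$ 1) Take three base states, and let
$\Gamma_j=(q_j,1-2q_j,q_j)$ with $q_j=1/(j+2)$. Among the base states,
$2$ is simulated only by itself and $0$ simulates only itself. So
$\Gamma_i\precsim^\dagger\Gamma_j$ implies $q_i\leq q_j$ and
$q_j\leq q_i$, that is, $i=j$.

Let $A=\{1,\dots,b\}$. Add a state for each subset $x\subseteq A$, with
$\der(x,a)=\{\Gamma_j\mid j\in x\}$. On these states $\precsim$ is
inclusion. Let $\Delta$ be uniform on them, and put
\[\Theta_j=(\tfrac12-4^{-b})\,e_A+(\tfrac12+4^{-b})\,e_{A\setminus\{j\}} .\]
Finally add states $s,t$ with $\der(s,a)=\{\Delta\}$ and
$\der(t,a)=\{\Theta_1,\dots,\Theta_b\}$. The pLTS is $b$-branching. The
subsets containing $j$ have mass $\frac12$ under $\Delta$ and less under
$\Theta_j$, so $s\not\precsim t$.

Suppose $k<2^b$. Let $\dia a\psi\in\CL_+^k$ hold at $s$, and let $w$ be a
weight function for $\Delta$. Each of the $2^b$ subsets has weight at
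least $2^{-b}/k>4^{-b}$ in some row. So two different subsets $x,y$ have
such weight in the same row, and we may assume that there is a
$j\in x\setminus y$. Let $H$ be the set of rows whose support contains a
subset omitting $j$. These rows carry all the mass of the subsets
omitting $j$, and more than $4^{-b}$ of the mass of $x$. Hence
$p(H)>\frac12+4^{-b}$.

Every $U_i$ is upward closed. So it contains $A$, and for $i\in H$ it also
contains $A\setminus\{j\}$. If $J$ intersects $H$, then
$\Theta_j(U_J)=1$. If $J$ is nonempty and disjoint from $H$, then
$\Theta_j(U_J)\geq\frac12-4^{-b}>p(J)$. So $\Theta_j\models\psi$, and
$\dia a\psi$ holds at $t$. Every formula of $\CL_+^k$ is a positive
Boolean combination of diamonds, so its truth passes from $s$ to $t$.
This contradicts (3).
\end{proof}

\section{Metric bounds}\label{s:metric}
Merging classes can cancel almost all of the difference between two
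distributions. A formula obtained in that way may cease to distinguish
them after a very small change of probabilities. We now determine the
arity needed to prevent this.

On a finitary pLTS, let $d(s,t)$ be $0$ if $s\sim t$ and $1$ otherwise.
This is the pseudometric associated with the bisimulation $\sim$ in
\cite[Section 6]{DD11}. Its Kantorovich lifting is the total variation
distance on classes:
\[\hat d(\Delta,\Theta)=\tfrac12\sum_{E\in S/\sim}|\Delta(E)-\Theta(E)| .\]

\begin{definition}
Let $0<\epsilon\leq1$. A formula $\psi$ \emph{$\epsilon$-separates}
$\Delta$ from $\Theta$ if $\Delta\models\psi$ and
$\hat d(\Xi,\Theta)\geq\epsilon\,\hat d(\Delta,\Theta)$ for all
$\Xi\models\psi$. Let $K(b,\epsilon)$ be the least $k$ with the following
property. For all distributions $\Delta,\Theta_1,\dots,\Theta_b$ in any
finitary pLTS, some $\bigoplus_{i\in I}p_i\cdot\phi_i$ with $|I|\leq k$
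and $\phi_i\in\CL$ $\epsilon$-separates $\Delta$ from every $\Theta_j$.
\end{definition}

Only the outermost choice is restricted here. Let
$h(q)=-q\log_2q-(1-q)\log_2(1-q)$, and put $\delta=(1-\epsilon)/2$ and
$c(\epsilon)=1-h(\delta)$. The upper bound uses the following code.

\begin{lemma}\label{l:code}
There is a set $Z\subseteq\{-1,1\}^b$ with
$|Z|\leq17b^6\,2^{c(\epsilon)b}$ such that, for every
$\sigma\in\{-1,1\}^b$, some distribution on $Z$ satisfies
$\mathbb E[\sigma_jz_j]\geq\epsilon$ for all $j$.
\end{lemma}
\begin{proof}
Let $m=\lceil\delta b\rceil$. Then
\begin{equation}\label{e:entropy}
2^{bh(\delta)}\leq(b+1)\tbinom bm .
\end{equation}
For $m\leq b/2$ this follows from the standard estimate
$2^{bh(m/b)}\leq(b+1)\binom bm$. Otherwise $\binom bm$ is a largest
binomial coefficient, and so is at least $2^b/(b+1)$. If $\delta b<1$,
then (\ref{e:entropy}) gives $2^b\leq b(b+1)2^{c(\epsilon)b}$, and we take
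$Z=\{-1,1\}^b$.

Now suppose $\delta b\geq1$, so that $b\geq3$. Put
$r=\lfloor\delta b\rfloor-1$ and $\theta=\binom br2^{-b}$. Since
$r<m\leq r+2$, we have $\binom bm\leq b^2\binom br$, and
(\ref{e:entropy}) gives $1/\theta\leq2b^3\,2^{c(\epsilon)b}$. Draw an
infinite sequence of independent uniform points of $\{-1,1\}^b$, and let
$Z$ consist of the first $\lceil8b^3/\theta\rceil$ of them. This meets
the size bound.

Fix $\sigma$, and consider the first $b^3$ terms at Hamming distance
exactly $r$ from $\sigma$. By the Chernoff bound, they all occur among
the terms chosen for $Z$, except with probability at most $e^{-b^3}$.
They are independent and uniform on the sphere of radius $r$, where
$\sigma_jz_j$ has mean $1-2r/b\geq\epsilon+2/b$. By Hoeffding's
inequality, the average of $\sigma_jz_j$ over them is below $\epsilon$
with probability at most $e^{-2b}$. Since $2^b(e^{-b^3}+be^{-2b})<1$ for
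$b\geq3$, some outcome avoids all these events for all $\sigma$ and $j$.
For each $\sigma$, take the uniform distribution on its $b^3$ terms.
\end{proof}

\begin{theorem}\label{t:metric}
For all $b\geq1$ and $0<\epsilon\leq1$,
\[2^{c(\epsilon)b}\ \leq\ K(b,\epsilon)\ \leq\ 18b^6\,2^{c(\epsilon)b}.\]
\end{theorem}
\begin{proof}
For the upper bound let $C=S/{\sim}$, and regard $v_j=\Delta-\Theta_j$ as
a vector on $C$. By adequacy, every union of classes is definable in
$\CL$. So every partition $\pi$ of $C$ gives a formula as in
(\ref{e:partition}). Its models $\Xi$ satisfy $\pi\Xi=\pi\Delta$, and
hence $\hat d(\Xi,\Theta_j)\geq\frac12\|\pi v_j\|_1$. It therefore
suffices to find a small partition with
$\|\pi v_j\|_1\geq\epsilon\|v_j\|_1$ for all $j$.

Take $Z$ from Lemma~\ref{l:code}. Consider the polytope of non-negative
matrices $q$ on $C\times Z$ whose rows sum to $1$ and which satisfy
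\begin{equation}\label{e:lp}
\sum_{x\in C}\sum_{z\in Z}q(x,z)\,z_j\,v_j(x)\ \geq\ \epsilon\|v_j\|_1
\qquad(j=1,\dots,b).
\end{equation}
It is nonempty: for each $x$ choose $\sigma$ with
$\sigma_jv_j(x)=|v_j(x)|$ for all $j$, and let row $x$ be the distribution
that the lemma gives for $\sigma$.

Apart from non-negativity there are $|C|+b$ constraints, so a vertex of
the polytope has at most $|C|+b$ nonzero entries. Each row has at least
one, so at most $b$ rows have more than one. Make each of these classes a
block by itself, and group the remaining classes by the unique $z$ with
$q(x,z)=1$. This partition $\pi$ has at most $|Z|+b$ blocks. A block $B$
contributes at most $|v_j(B)|$ to the left side of (\ref{e:lp}). So
$\|\pi v_j\|_1\geq\epsilon\|v_j\|_1$, as required.

For the lower bound, name $2^b$ base states by the points
$x\in\{-1,1\}^b$. Let $\Delta$ be uniform and
$\Theta_j(x)=(1+x_j)\Delta(x)$, so that
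$\hat d(\Delta,\Theta_j)=\frac12$. Suppose that $\psi$ has $k$ summands
and $\epsilon$-separates $\Delta$ from every $\Theta_j$. Regard a weight
function $w$ for $\Delta$ as the joint distribution of a random row
$\mathbf i$ and a random state $\mathbf x$, and put
$m_{ij}=\mathbb E[\mathbf x_j\mid\mathbf i=i]$.

Fix $j$. The matrix $w(i,x)(1+x_j)$ has column sums $\Theta_j(x)$ and row
sums $p_i(1+m_{ij})$. Restore the sum of each row to $p_i$ by removing or
adding mass $p_i|m_{ij}|$ within the support of row $i$ of $w$. The result
is a weight function for some $\Xi\models\psi$ with
$\hat d(\Xi,\Theta_j)\leq\frac12\sum_ip_i|m_{ij}|$. Hence
$\sum_ip_i|m_{ij}|\geq\epsilon$. As $h$ is concave, and increasing on
$[0,\frac12]$, the conditional entropy satisfies
\[H(\mathbf x_j\mid\mathbf i)
 =\sum_ip_i\,h\Big(\frac{1-|m_{ij}|}2\Big)\leq h(\delta).\]
Therefore
\[b=H(\mathbf x)\leq H(\mathbf i)+\sum_{j=1}^bH(\mathbf x_j\mid\mathbf i)
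 \leq\log_2k+b\,h(\delta),\]
which gives $k\geq2^{c(\epsilon)b}$.
\end{proof}

\section{Algorithmic bounds}\label{s:algo}
The merging procedure of Lemma~\ref{l:merge} runs in polynomial time and
attains the optimal worst-case arity. Finding the optimal arity for a
particular pair of states is harder. In this section the input is a
finitary pLTS with $n$ states and rational probabilities written in
binary, together with two of its states. Branching is not bounded.

\begin{theorem}\label{t:algo}
\begin{enumerate}
\item For every fixed $k\geq2$, it is NP-complete to decide whether the
two states are distinguished by a formula of $\CL^k$.
\item For every fixed $0<\gamma<1$, given two non-bisimilar states, it is
NP-hard to approximate the least such $k$ within a factor $n^{1-\gamma}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G$ be a hypergraph on $N$ base states, with edges of size $2$ or $3$.
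For each edge $E$, let $v_E$ have entry $1-|E|$ at one vertex of $E$,
entry $1$ at its other vertices, and $0$ elsewhere. Then $\pi v_E=0$
exactly when $E$ lies within a block of $\pi$. Let $\Delta$ be uniform,
and put
\[\CY=\{\Delta+v_E/(2N^2)\mid E\mbox{ an edge of }G\},\qquad
  \CX=\CY\cup\{\Delta\}.\]
If $G$ has a $k$-colouring with no monochromatic edge, then the formula
(\ref{e:partition}) for its colour classes gives a formula of $\CL^k$
that distinguishes $s_\CX$ from $s_\CY$. Otherwise $k<N$, and every
partition into at most $k$ blocks has an edge within a block. The
perturbations have entries of absolute value at most
$1/N^2\leq1/(kN)$. By Lemma~\ref{l:perturb}, $\CX$ and $\CY$ then meet
the same formulae with at most $k$ summands.

So the least arity that distinguishes $s_\CX$ from $s_\CY$ is the
chromatic number of $G$, and $n=N+2$. Two-colouring hypergraphs with
edges of size at most $3$ is NP-hard, as is $k$-colouring graphs for each
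$k\geq3$ \cite{GJ79}. For every fixed $\gamma\in(0,1)$, approximating the
chromatic number of an $N$-vertex graph within $N^{1-\gamma}$ is NP-hard
\cite{Zuc07}. This proves both hardness claims.

For membership in NP, a certificate is a list of at most $n-1$ formulae
$\dia a\bigoplus_{i\in I}p_i\cdot\phi_i$ with $|I|\leq k$, one of which
separates the two given states. Each $\phi_i$ is specified by its set
$U_i$, which must be a union of blocks of the partition generated by the
earlier formulae. Such a set is definable in $\CL^k$. By
Lemma~\ref{l:hall}, the list can be checked in polynomial time.

Suppose that $\CL^k$ distinguishes the states and the list built so far
does not. Take a diamond formula of $\CL^k$, of least modal depth, that is
true at some $u$ and false at some $u'$ in the same block. By minimality,
its sets $U_i$ are unions of blocks. Fix a witness
$\Gamma\in\der(u,a)$, and a violated set $J_\Theta$ for each
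$\Theta\in\der(u',a)$. The conditions
\[p_i>0,\qquad p(I)=1,\qquad p(J)\leq\Gamma(U_J)\ \ (J\subseteq I),
\qquad p(J_\Theta)>\Theta(U_{J_\Theta})\]
form a feasible rational linear system of polynomial size in the unknowns
$p_i$. So they have a rational solution of polynomial size. With these
weights the formula still separates $u$ from $u'$, and we append it to the
list. The partition can be properly refined at most $n-1$ times, so this
process yields a certificate.
\end{proof}

\section{Conclusion}\label{s:conclude}
We have determined how far the arity of probabilistic choice in the logics
of Deng and Du can be reduced.
\begin{enumerate}
\item On $b$-branching systems, adequacy and characteristic formulae need
about $\sqrt{2b}$ summands, and we have given the exact thresholds.
Expressing all of $\CL$ needs exactly $b+1$ summands. Characterising
similarity without negation needs exactly $2^b$.
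\item Separating one distribution from $b$ others with relative margin
$\epsilon$ needs $2^{c(\epsilon)b}$ summands in the worst case, up to a
polynomial factor.
\item For unbounded branching, distinguishability with any fixed arity
$k\geq2$ is NP-complete.
\end{enumerate}
The constructions of Theorems~\ref{t:expressive}, \ref{t:collapse}
and~\ref{t:positive} minimise the arity and can produce very large
formulae. We have not determined the trade-off between arity and size.

\begin{thebibliography}{99}
\bibitem{BEM00} C.~Baier, B.~Engelen, and M.~Majster-Cederbaum. Deciding
bisimilarity and similarity for probabilistic processes. \emph{J. Comput.
Syst. Sci.}, 60(1), 2000.

\bibitem{BSST02} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V.
Thapliyal. Entanglement-assisted capacity of a quantum channel and the
reverse Shannon theorem. \emph{IEEE Trans. Inf. Theory}, 48(10), 2002.

\bibitem{BDL15} M.~Bernardo, R.~De~Nicola, and M.~Loreti. Revisiting
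bisimilarity and its modal logic for nondeterministic and probabilistic
processes. \emph{Acta Informatica}, 52, 2015.

\bibitem{BM16} M.~Bernardo and M.~Miculan. Disjunctive probabilistic modal
logic is enough for bisimilarity on reactive probabilistic systems.
arXiv:1601.06198, 2016.

\bibitem{CGT16} V.~Castiglioni, D.~Gebler, and S.~Tini. Logical
characterization of bisimulation metrics. arXiv:1610.08169, 2016.

\bibitem{CGT18} V.~Castiglioni, D.~Gebler, and S.~Tini. SOS-based modal
decomposition on nondeterministic probabilistic processes.
arXiv:1701.08330, 2017.

\bibitem{CT06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information
Theory}. Wiley, second edition, 2006.

\bibitem{DSW12} P.~R. D'Argenio, P.~S\'anchez~Terraf, and N.~Wolovick.
Bisimulations for nondeterministic labeled Markov processes.
arXiv:1011.3362, 2010.

\bibitem{DD11} Y.~Deng and W.~Du. Logical, metric, and algorithmic
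characterisations of probabilistic bisimulation. arXiv:1103.4577, 2011.

\bibitem{DEP98} J.~Desharnais, A.~Edalat, and P.~Panangaden. A logical
characterization of bisimulation for labeled Markov processes. In
\emph{Proc. LICS}, 1998.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and
Intractability}. Freeman, 1979.

\bibitem{Hep56} A.~Heppes. On the determination of probability
distributions of more dimensions by their projections. \emph{Acta Math.
Acad. Sci. Hungar.}, 7, 1956.

\bibitem{LS91} K.~G. Larsen and A.~Skou. Bisimulation through
probabilistic testing. \emph{Inf. Comput.}, 94(1), 1991.

\bibitem{LST90} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Math. Program.}, 46, 1990.

\bibitem{Mul98} M.~M\"uller-Olm. Derivation of characteristic formulae.
\emph{Electron. Notes Theor. Comput. Sci.}, 18, 1998.

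\bibitem{PS07} A.~Parma and R.~Segala. Logical characterizations of
bisimulations for discrete probabilistic systems. In \emph{Proc. FoSSaCS},
2007.

\bibitem{PJL22} A.~Pensia, V.~Jog, and P.-L. Loh.
Communication-constrained hypothesis testing: Optimality, robustness, and
reverse data processing inequalities. arXiv:2206.02765, 2022.

\bibitem{Pos09} A.~Postnikov. Permutohedra, associahedra, and beyond.
\emph{Int. Math. Res. Not.}, 2009(6), 2009.

\bibitem{SZGN13} L.~Song, L.~Zhang, J.~C. Godskesen, and F.~Nielson.
Bisimulations meet PCTL equivalences for probabilistic automata.
\emph{Log. Methods Comput. Sci.}, 9(2), 2013.

\bibitem{Zuc07} D.~Zuckerman. Linear degree extractors and the
inapproximability of max clique and chromatic number. \emph{Theory of
Computing}, 3, 2007.
\end{thebibliography}
\end{document}
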